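# Offline Evaluation of Rankings Behind Unknown Guardrails

Claude

*Autonomous unpublished manuscript*

We show that logs of Plackett–Luce rankings contain enough information to correct for post-selection filtering, even when the filter is unknown, changes with every request, and depends on unlogged variables that also drive the reward. Under conditions on the scores, we estimate the value of a target ranker from $n$ slates of length $k$ with error $n^{-1/2}+e^{-\Theta(k)}$, and we prove that this is optimal up to constants. Slates of length $\Theta(\log n)$ are therefore necessary and sufficient for the parametric rate. We also derive a control variate that detects every such filter, unless the surviving scores are all tied, and establish that its sample complexity is optimal. Neither task is possible when a single action is logged.

Additional Key Words and Phrases: offline policy evaluation, ranking, control variates, unobserved confounding

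## 1 INTRODUCTION

Offline policy evaluation predicts the reward of a new recommendation policy from the logs of an old one. Its main tool, *inverse propensity scoring* (IPS), needs the true probability of each logged action. In production, however, a model's selections pass through *guardrails* that remove unavailable or unsuitable content. The logged propensities then describe the model, while the logged actions come from the whole system.

London and Joachims [11] showed that *control variates* detect this problem when one fixed set of actions is filtered. They also observed that a control variate can have the right mean when the propensities are wrong, and they asked for diagnostics that cover more issues and apply to rankings. A further question follows. Guardrails usually cannot be switched off, so what can be done with a log once it has failed a diagnostic?

We study these questions for guardrails that remove an arbitrary, unrecorded set of actions from each request. Such a guardrail is an unobserved confounder. It cannot be learned across records, because no two records need share it.

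Our approach uses the information inside each record. We show that the order of a slate gives a control variate whose mean is correct if and only if nothing was filtered. We then extend this control variate to a complex parameter and use it to eliminate the unknown guardrail from the importance weight. The resulting weight has bounded variance, and its bias is exponentially small in the slate length. Finally, we prove lower bounds for both evaluation and detection.

## 2 PRELIMINARIES

Each record has a latent state $u$. The state determines an observed *context* $x$, positive *scores* $p(a)$ that sum to one over a finite action set $\mathcal A$, and an *admissible set* $G\subseteq\mathcal A$ with $|G|\ge k$. States are i.i.d. unless we say otherwise. We write $p(T)\triangleq\sum_{a\in T}p(a)$ and $Z\triangleq p(G)$, so $1-Z$ is the blocked mass.

The logging policy draws a *Plackett–Luce* ranking, which samples actions without replacement in proportion to their scores. The guardrail deletes the actions outside $G$, and the first $k$ survivors form the *slate*. With $p_j\triangleq p(a_j)$ and $s_j\triangleq p_1+\dots+p_j$, a slate of distinct admissible actions has probability

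$$\Pr\{a_{1:k}\mid u\}=\prod_{j=1}^k\frac{p_j}{Z-s_{j-1}}.\tag{1}$$

The dataset consists of $n$ records $(x,a_{1:k},p_{1:k},r)$. Logging $p_{1:k}$ is equivalent to logging the nominal propensities $p_j/(1-s_{j-1})$. We do not observe $G$, $Z$, or the scores of other actions. The reward $r\in[0,1]$ depends on the top $\ell$ positions, meaning $\mathbb E[r\mid u,a_{1:k}]=\bar r(u,a_{1:\ell})$ for an arbitrary function $\bar r$. An *environment* specifies the distribution of states and rewards.

The *target policy* is a Plackett–Luce ranker with known scores $\pi(a\mid x)$, which need not be normalized. We want its expected reward $R(\pi)$ when it is deployed behind the same guardrail. Our rates use two conditions, with known parameters $C>1$, $N$ and $\gamma\in(0,1/6]$.

1. **Overlap**: The ratio $w(a)\triangleq\pi(a\mid x)/p(a)$ always lies in $[1/C,C]$.
2. **Spread**: In every state, all scores are at most $1/N$. Further, for some threshold $s$, the admissible actions with $p(a)\le s$ and those with $p(a)\ge s+\gamma/N$ each have total score at least $\gamma$.

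We call these the *low* and *high* groups. Informally, $N$ is the effective number of actions, and spread says that the surviving scores are not nearly all equal. No lower bound on the propensities is assumed.

Throughout, $c$ and $A$ denote sufficiently small and sufficiently large positive constants that depend only on $\gamma$ and $C$.

## 3 CONTROL VARIATES

Consider the first two positions, and suppose their scores differ. Comparing the two possible orders in Equation 1 gives

$$\mathbb E\left[\frac{2-p_1-p_2}{p_1-p_2}\;\middle|\;u,\{a_1,a_2\}\right]=\frac{2-p_1-p_2}{2Z-p_1-p_2}.\tag{2}$$

The statistic on the left uses only logged quantities. Its mean is one when $Z=1$ and exceeds one when $Z<1$. Filtering always makes the higher score come first too often, so different guardrails cannot cancel. For longer slates, we read the ranking from the bottom up. Given the *set* of the first $j$ actions, the identity of the $j$th has a distribution whose only unknown is $Z$. This yields a control variate at each position.

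The closest work on correction is by Jakimov et al. [8], who repair ranking propensities when the business rules are known. Sachdeva et al. [13] treat deficient support with correct propensities. On detection, Jeunen and London [9] show that the diagnostics of [10, 11] can miss unobserved confounding. Aoki-Sherwood et al. [1] study Equation 1 with independently admitted actions and bound the admission probabilities. To our knowledge, no earlier method evaluates a ranker behind an arbitrary unknown guardrail.

Several of our ingredients are known. Bickel et al. [3] showed that the order of a size-biased sample carries information about population size, and Gilotte [6] conditions Plackett–Luce rankings on the displayed set. The first stage of our estimator combines Raj's estimator [12] with series estimation of a reciprocal [4]. Approximate elimination of a latent parameter also appears in panel econometrics [2, 5]. Our lower bounds use the standard two-point and moment-matching methods. The main new tool is the second stage of the estimator, which removes the unknown $Z$ at a bounded cost in variance.

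## 4 SUMMARY OF THEORETICAL CONTRIBUTIONS

Our main result determines the root mean squared error (RMSE) attainable behind an unknown guardrail.

**Theorem 1 (Evaluation).** *Let $1\le\ell\le k\le cN$. There is an estimator of $R(\pi)$ that, under overlap and spread, always satisfies*

$$\mathrm{RMSE}\le A^{\ell}\left(n^{-1/2}+e^{-ck}\right).$$

*Conversely, there is a target policy for which every estimator, even one given all the logging scores, has*

$$\mathrm{RMSE}\ge c\left(n^{-1/2}+e^{-Ak}\right)$$

*in some environment satisfying overlap and spread.*

For fixed $\ell$, logging $\Theta(\log n)$ positions thus restores the rate that IPS would have with correct propensities. Unequal scores are essential. With uniform logging, an error of order $1/N$ remains however much data is collected (Proposition 4).

Our second result concerns the *false positive rate* (FPR) and *false negative rate* (FNR) of diagnostics.

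**Theorem 2 (Detection).** *Let $2\le k\le cN$, $\epsilon\in(0,1/4]$ and $\delta\in(0,1/8]$. Under spread, the number of records necessary and sufficient to distinguish $Z\equiv1$ from $\mathbb E[1-Z]\ge\epsilon$, with FPR and FNR at most $\delta$, is*

$$\Theta\left(\left(\frac{N^2}{k^3\epsilon^2}+\frac1\epsilon\right)\log\frac1\delta\right),$$

*with constants depending only on $\gamma$. The lower bound also holds for diagnostics given all the logging scores. For $k=1$, no number of records suffices.*

London and Joachims left open whether the test of Li et al. [10], which needs the logging policy, has an advantage over tests that use only the logs. In our setting, access to that policy improves the worst-case sample complexity by at most a constant factor. The analysis appears in the appendices.

## 5 EXAMPLES

We illustrate the results with two exact calculations.

*Detection.* Take three actions with score $1/9$ and three with score $2/9$. The guardrail blocks one random action of each kind. The first action then has exactly its nominal distribution, so no diagnostic based on it can see the guardrail. Yet on pairs with unequal scores, the statistic in Equation 2 has mean $5/3$.

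*Evaluation.* Split the actions into two sets of mass $1/2$, with $w=3/2$ on the first and $w=1/2$ on the second. A fair coin decides which set is admitted, and the reward is one exactly when the first is. Both rankers behave identically behind this guardrail, so $R(\pi)=1/2$. The first action again has its nominal distribution, but IPS on that action converges to $3/4$. With $C=2$, $\ell=1$ and $k=16$, the estimator of Appendix B has mean $\frac12(1-4^{-6})$.

## 6 CONCLUSIONS AND FUTURE WORK

A moderately long slate lets us detect an unknown guardrail and evaluate new rankers behind it. Our constants are very conservative, the two exponents in Theorem 1 differ by a constant factor, and we have not tested the methods empirically. It remains open to handle rewards that depend on every logged position, and rules such as deduplication that react to the ranking itself.

Hidden *reweighting* of the scores poses a real barrier to detection. Let $S_a$ be independent positive variables with $\mathbb E e^{-tS_a}=e^{-\sqrt t}$, as in stable frailty models [7]. An exponential clock of rate $p(a)^2S_a$ has survival function $e^{-p(a)\sqrt t}$. Ranking with the scores $p(a)^2S_a$ therefore reproduces the nominal distribution exactly.

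## A THE ORDER OF A SLATE

Let $T_j\triangleq\{a_1,\dots,a_j\}$ and $\varphi(z)\triangleq(e^z-1)/z$, with $\varphi(0)=1$. For a set $T$ of $j\ge2$ actions and $a\in T$, define

$$H_a(\zeta)\triangleq\int_0^\infty\frac{t^{j-1}e^{-t}}{(j-1)!}\prod_{b\in T\setminus\{a\}}\varphi(\zeta p(b)t)\,dt,\qquad \lambda_\zeta(a\mid T)\triangleq\frac{H_a(\zeta)}{\sum_{b\in T}H_b(\zeta)}.$$

Since $|\varphi(z)|\le e^{|z|}$, the function $H_a$ is analytic for $|\zeta|\,p(T\setminus\{a\})<1$. It depends only on the scores in $T$. The following properties, proved in Appendix D.1, underlie both upper bounds.

**Proposition 1.** *Let $c_0\triangleq1/300$.*

*(a) Given $u$, $T_j$ and $a_{j+1:k}$, the action $a_j$ has distribution $\lambda_{1/Z}(\cdot\mid T_j)$.*

*(b) If $a,b\in T$, $p(a)\le p(b)$ and $0<\zeta\le1/p(T)$, then*

$$\frac{d}{d\zeta}\log\frac{\lambda_\zeta(a\mid T)}{\lambda_\zeta(b\mid T)}\ge\frac j2\big(p(b)-p(a)\big).$$

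*(c) If all scores in $T$ are at most $1/N$, then $\lambda_\zeta(a\mid T)$ is analytic on the complex disc $|\zeta|\le c_0N/j$, where it satisfies $\frac1{2j}\le|\lambda_\zeta(a\mid T)|\le\frac2j$.*

## B CORRECTING FOR UNKNOWN GUARDRAILS

Let $y(a)\triangleq1-w(a)/C$, which lies in $[0,\beta]$ for $\beta\triangleq1-C^{-2}$. Let $\bar y_j$ be its $p$-weighted average over $G\setminus T_{j-1}$. By Equation 1, $R(\pi)=\mathbb E[rW]$, where the true importance weight is

$$W=\prod_{j=1}^{\ell}\frac{w(a_j)}{C}\cdot\frac1{1-\bar y_j}.\tag{3}$$

We estimate $W$ in two stages. Assume $k\ge14\ell$, and set

$$m\triangleq\lfloor(k-\ell)/3\rfloor\ge k/4,\qquad L\triangleq\ell+m,\qquad v\triangleq\frac1{Z-s_L}.$$

The first stage builds a function $f_0$ such that $f_0(v)$ is nearly unbiased for $\prod_j(1-\bar y_j)^{-1}$. We cannot evaluate it, since $v$ is unknown. The second stage adds control variates that preserve the mean at $v$ while driving the function toward a constant. It then hardly matters where we evaluate.

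Let $\sigma^2(T)$ be the variance of $Np(a)$ for $a$ uniform on $T$. Define

$$\sigma_0^2\triangleq\frac{\gamma^4}{64},\qquad c_1\triangleq\min\left\{\frac1{4C^2},\frac{c_0^2\sigma_0^2}{128}\right\},\qquad\kappa\triangleq\frac{c_1\sigma_0^2}{16},\qquad\rho\triangleq\frac{c_1N}{k}.$$

**Estimator 1.** *Process each record as follows.*

*Stage one. For $j\le\ell<t\le L$, let*

$$X_{j,t}(\zeta)\triangleq y(a_t)+\frac{\zeta}{1+\zeta(s_L-s_{j-1})}\sum_{i=j}^{t-1}p_i\big(y(a_i)-y(a_t)\big),$$

*and, with the $d=0$ term equal to one, let*

$$f_0(\zeta)\triangleq\sum_{d=0}^m\ \sum_{1\le j_1\le\dots\le j_d\le\ell}\ \prod_{i=1}^dX_{j_i,\ell+i}(\zeta).$$

*Stage two. For $i=0,\dots,m-1$, put $j=2m-i$ and $U_j\triangleq\{a_{L+1},\dots,a_{L+j}\}$. Stop if $\sigma^2(U_j)<\sigma_0^2$. Otherwise, set*

$$D_i(\zeta)\triangleq Np_{L+j}-N\sum_{a\in U_j}\lambda_\zeta(a\mid U_j)\,p(a),$$

$$f_{i+1}(\zeta)\triangleq f_i(\zeta)-\frac{\kappa\rho}{9}\,D_i(\zeta)\,\frac{f_i(\zeta)-f_i(0)}{\zeta}.$$

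*If $\tau$ updates were made, let $\hat W\triangleq f_\tau(0)\prod_{j\le\ell}(w(a_j)/C)$. Return the average of $r\hat W$ over the records.*

The guarantee holds separately in each latent state, which is why it survives confounding.

**Proposition 2.** *Under overlap and spread, if $14\ell\le k\le cN$, then*

$$\big|\mathbb E[\hat W\mid u,a_{1:\ell}]-W\big|\le A^\ell e^{-ck}\qquad\text{and}\qquad\mathbb E[\hat W^2]\le A^{2\ell}.$$

Since $\mathbb E[r\mid u,a_{1:k}]$ depends only on $(u,a_{1:\ell})$, this gives the upper bound in Theorem 1. When $k<14\ell$, that bound is trivial for $A\ge e^{14c}$. The lower bound follows from the next result.

**Proposition 3.** *For $1\le k\le cN$, there are fixed logging and target scores satisfying overlap with the following properties.*

- *Two environments satisfying spread produce identically distributed logs, but their values of $R(\pi)$ differ by at least $2\big(\frac{C-1}{4e(C+4)}\big)^{k+1}$.*
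- *Every estimator has RMSE at least $cn^{-1/2}$ in some environment satisfying spread.*

*In all of these environments, the reward depends on at most the first position.*

### B.1 A More Practical Estimator

Omitting stage two gives a weight in closed form:

$$\hat W_0\triangleq\left(\prod_{j\le\ell}\frac{w(a_j)}C\right)\sum_{d=0}^m\binom{d+\ell-1}{d}\prod_{i=1}^dy(a_{\ell+i}).$$

This weight tolerates tied scores. It incurs an extra bias of order $1/N$, which ties make unavoidable.

**Proposition 4.** *Assume overlap, $14\ell\le k\le cN$, $Z\ge2\gamma$, and that all scores are at most $1/N$. Then the average of $r\hat W_0$ has RMSE at most $A^\ell(n^{-1/2}+e^{-ck}+1/N)$. Moreover, for a uniform logging policy and a suitable target, every estimator has RMSE at least $c/N$ in some such environment.*

## C DETECTING UNKNOWN GUARDRAILS

Let $h_j(a)\triangleq\min\{jp(a),1\}$. For each record and $2\le j\le k$, define

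$$Y_j\triangleq\mathop{\mathbb E}_{a\sim\lambda_1(\cdot\mid T_j)}[h_j(a)]-h_j(a_j),\qquad V_j\triangleq\mathop{\mathrm{Var}}_{a\sim\lambda_1(\cdot\mid T_j)}[h_j(a)].$$

Our control variate is $Y\triangleq\sum_jY_j$, and we write $V\triangleq\sum_jV_j$. Superscripts index records.

**Diagnostic 1.** *Fix $\theta\in(0,1/2]$ and $\delta\in(0,1)$. Report filtering as soon as*

$$\sum_{i\le n}Y^{(i)}\ge\theta\sum_{i\le n}V^{(i)}+\theta^{-1}\log(1/\delta).$$

The next result needs neither overlap nor spread, and it allows each state to depend on earlier records.

**Proposition 5.**

- ***Mean***: *If $Z=1$, then $\mathbb E[Y\mid u]=0$. In general, $\mathbb E[Y\mid u]\ge\frac{1-Z}{3}\mathbb E[V\mid u]$. This is positive whenever $Z<1$ and the admissible scores are not all equal.*
- ***FPR***: *If nothing is filtered, the probability that Diagnostic 1 ever reports filtering is at most $\delta$.*
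- ***FNR***: *With probability at least $1-\delta$, at every $n$ for which no filtering has been reported,*

$$\sum_{i\le n}(1-Z^{(i)})V^{(i)}\le6\theta\sum_{i\le n}V^{(i)}+6\theta^{-1}\log(1/\delta).\tag{4}$$

Passing the diagnostic therefore certifies a computable bound on the $V$-weighted average of the blocked mass. Appendix D.6 derives Theorem 2.

## D DEFERRED PROOFS

We use three standard inequalities.

- *Ville*: A nonnegative supermartingale starting at one reaches $1/\delta$ with probability at most $\delta$.
- *Chernoff*: A sum of independent $[0,1]$ variables with mean at least $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$.
- *Bretagnolle–Huber* [14]: The two error probabilities of any test between $P^n$ and $Q^n$ sum to at least $\frac12\exp(-n\,\mathrm{KL}(P\|Q))$.

### D.1 Proof of Proposition 1

**Part (a).** By Equation 1, the conditional probability of an ordering of $T_j$ is proportional to $\prod_{i=1}^{j-1}(1-\zeta s_i)^{-1}$, with $\zeta=1/Z$. On the other hand,

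$$(j-1)!\,H_a(\zeta)=\int_0^\infty e^{-t}\int_{[0,t]^{j-1}}\exp\Big(\zeta\sum_{b\ne a}p(b)(t-t_b)\Big)\prod_{b\ne a}dt_b\,dt.$$

Split the inner integral according to the order of the $t_b$. Change variables to the gaps $e_0,\dots,e_{j-1}$ between $0$, the ordered $t_b$, and $t$. The integrand becomes $\exp(-\sum_ie_i(1-\zeta s_i))$, where $s_0=0$. Hence $(j-1)!\,H_a$ is the sum of $\prod_{i=1}^{j-1}(1-\zeta s_i)^{-1}$ over the orderings that end in $a$.

**Part (b).** For $a\neq b$ and $z\in[p(a),p(b)]$, let

$$I(\zeta,z)\triangleq\int_0^\infty e^{-t/\zeta}\,\frac{e^{zt}-1}{z}\prod_{a'\in T\setminus\{a,b\}}\frac{e^{p(a')t}-1}{p(a')}\,dt.$$

Rescaling $t$ shows that $H_a/H_b=I(\zeta,p(b))/I(\zeta,p(a))$. Treating the normalized integrand as a density for $t$,

$$\partial_z\partial_\zeta\log I=\zeta^{-2}\,\mathrm{Cov}\Big(t,\frac{t}{1-e^{-zt}}\Big)\ge\frac{\mathrm{Var}(t)}{2\zeta^2}.$$

The inequality holds because $\frac{t}{1-e^{-zt}}-\frac t2=\frac t2\coth\frac{zt}2$ is increasing in $t$.

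The factor multiplying $e^{-t/\zeta}$ is a power series with nonnegative coefficients and lowest degree $j-1$. The density is thus a mixture of Gamma densities with scale $\zeta$ and shapes at least $j$, so $\mathrm{Var}(t)\ge j\zeta^2$. Integrating over $z$ proves the claim.

**Part (c).** We use a saddle point argument. Let $q=j-1$ and $z_b=\zeta p(b)$, so $|z_b|\le c_0/j$. Let $\Gamma$ have density $t^qe^{-t}/q!$. This density is proportional to $e^{-J(t)}$, where $J(t)\triangleq t-q-q\log(t/q)$. For $\varepsilon\in(0,1)$,

$$J(t)\ge\frac{(t-q)^2}{2\max\{t,q\}},\qquad J(t)\ge\frac t2-q,\qquad\mathbb E e^{\varepsilon J(\Gamma)}\le\frac1{1-\varepsilon}.\tag{5}$$

The first bound follows from $J'(t)=(t-q)/t$, and the second from $\log s\le s/2$. For the third, convexity gives $(1-\varepsilon)J(t)\ge J(q+(1-\varepsilon)(t-q))$, and a linear substitution gives $\int e^{-(1-\varepsilon)J}\le(1-\varepsilon)^{-1}\int e^{-J}$.

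On the unit disc, $\psi\triangleq\log\varphi$ is analytic, with $\psi(0)=0$ and

$$\psi'(z)=\frac12+\sum_{i\ge1}\frac{2z}{z^2+4\pi^2i^2}.$$

In particular, $|\psi'|\le1$ and $|\psi''|\le1$ there. The continuous map $\omega\mapsto1+\omega\sum_bz_b\psi'(z_b\omega q)$ sends the disc $|\omega-1|\le2c_0$ into itself. By Brouwer's theorem, it has a fixed point $\omega$. For $0\le t\le q/(2c_0)$, define

$$\Theta(t)\triangleq(1-\omega)t+\sum_{b\in T}\psi(z_b\omega t).$$

Our choice of $\omega$ makes $\Theta'(q)=0$. Substituting $t\to\omega t$ in $H_a$ gives

$$H_a=\omega^je^{\Theta(q)}\,\mathbb E\Psi_a(\Gamma),\qquad\Psi_a(t)\triangleq e^{(1-\omega)t-\Theta(q)}\prod_{b\ne a}\varphi(z_b\omega t).$$

The substitution is valid for real scale factors near one. It extends to all complex factors within $1/2$ of one by analytic continuation, since the integral converges locally uniformly there.

If $t\le q/(2c_0)$, then $|\Theta''|\le4c_0^2/j$, and Equation 5 gives

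$$|\Theta(t)-\Theta(q)|\le\frac{2c_0^2(t-q)^2}{j}\le2c_0J(t),\qquad|\psi(z_a\omega t)|\le\frac{2c_0t}{j}\le4c_0(1+J(t)).$$

Therefore $|\Psi_a(t)-1|\le e^{6c_0(1+J(t))}-1$.

If $t>q/(2c_0)$, then $|\Theta(q)|\le4c_0q$ implies $|\Psi_a(t)|\le e^{8c_0t}$. Here $c_0t>1/2$ and $J(t)\ge t/4$, so

$$|\Psi_a(t)-1|\le e^{8c_0t}+1\le e^{9c_0t}-1\le e^{36c_0J(t)}-1.$$

Taking $\varepsilon=36c_0=0.12$ in Equation 5 yields

$$|\mathbb E\Psi_a(\Gamma)-1|\le e^{0.12}/0.88-1<1/3.$$

Up to a common nonzero factor, every $H_a$ thus lies within $1/3$ of one. Their sum does not vanish, and the bounds on $|\lambda_\zeta|$ follow. □

### D.2 Proof of Proposition 2

Assume $k/N\le\gamma c_0\kappa/8$. Then $Z-s_L\ge2\gamma-k/N\ge\gamma$. With $\rho_0\triangleq c_0N/k$, the definitions give

$$v\le\rho/2,\qquad\rho\le\rho_0/2,\qquad4(\rho/\rho_0)^2\le\kappa/2,\qquad4v/\rho_0\le\kappa/2.\tag{6}$$

**Stage one.** Let $\beta_1=(1+\beta)/2$ and $B=(1-\beta_1)^{-\ell}=(2C^2)^\ell$. On $|\zeta|\le\rho$, we have $|\zeta|s_L\le c_1\le1/2$. Each $X_{j,t}$ is therefore analytic there, with modulus at most $\beta+2c_1\le\beta_1$. Summing the series gives $|f_0|\le B$.

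At $\zeta=v$, the dependence on $s_L$ cancels:

$$(Z-s_{j-1})X_{j,t}(v)=(Z-s_{t-1})\,y(a_t)+\sum_{i=j}^{t-1}p_i\,y(a_i).\tag{7}$$

So $X_{j,t}(v)$ is a function of $(u,a_{1:t})$, and Equation 1 gives $\mathbb E[X_{j,t}(v)\mid u,a_{1:t-1}]=\bar y_j$. By iterated conditioning, each product in $f_0(v)$ has mean $\bar y_{j_1}\cdots\bar y_{j_d}$ given $(u,a_{1:\ell})$. These are the terms of degree at most $m$ in the expansion of $\prod_j(1-\bar y_j)^{-1}$. Bounding the remaining terms,

$$\Big|\mathbb E[f_0(v)\mid u,a_{1:\ell}]-\prod_{j\le\ell}(1-\bar y_j)^{-1}\Big|\le B(\beta/\beta_1)^m.\tag{8}$$

**One update.** From now on, condition on $(u,a_{1:L})$. The next $2m$ actions follow Equation 1 with admissible mass $1/v$. For $j=2m-i$, let $\mathcal F_i$ be generated by $U_j$ and $a_{L+j+1:L+2m}$. This is an increasing filtration, the $f_i$ are adapted to it, and $\tau$ is a stopping time.

Suppose that $\tau>i$, and write $\Phi(\zeta)=N\sum_{a\in U_j}\lambda_\zeta(a\mid U_j)p(a)$. Proposition 1(a) gives

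$$\mathbb E[D_i(\zeta)\mid\mathcal F_i]=\Phi(v)-\Phi(\zeta).$$

This vanishes at $\zeta=v$. Hence $f_{i\wedge\tau}(v)$ is a martingale, and

$$\mathbb E f_\tau(v)=f_0(v).\tag{9}$$

By Proposition 1(c), $\Phi$ is analytic with $|\Phi|\le2$ on $|\zeta|\le\rho_0$. Thus $|D_i|\le3$ there, and every $f_i$ is analytic on $|\zeta|\le\rho$. The expansion

$$H_a(\zeta)=1+\tfrac j2\big(p(U_j)-p(a)\big)\zeta+O(\zeta^2)$$

gives $\Phi'(0)=-j\sigma^2(U_j)/(2N)$. Cauchy's estimate bounds the $d$th Taylor coefficient of $\Phi$ by $2\rho_0^{-d}$. Using $j\ge k/4$, $\sigma^2(U_j)\ge\sigma_0^2$ and Equation 6, we obtain on the circle $|\zeta|=\rho$

$$\mathrm{Re}\left[\frac\rho\zeta\big(\Phi(v)-\Phi(\zeta)\big)\right]\ge\frac{j\sigma_0^2\rho}{2N}-4\Big(\frac\rho{\rho_0}\Big)^2-\frac{4v}{\rho_0}\ge2\kappa-\frac\kappa2-\frac\kappa2=\kappa.$$

Consequently, at every point of this circle,

$$\mathbb E\left[\Big|1-\frac{\kappa\rho}{9\zeta}D_i(\zeta)\Big|^2\;\middle|\;\mathcal F_i\right]\le1-\frac{2\kappa^2}9+\frac{\kappa^2}9=1-\frac{\kappa^2}{9}\triangleq\eta.$$

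Let $g_i=f_i-f_i(0)$, and let $\|g\|^2$ be the average of $|g|^2$ over the circle. The update can be written as

$$f_{i+1}(\zeta)-f_i(0)=\Big(1-\frac{\kappa\rho}{9\zeta}D_i(\zeta)\Big)g_i(\zeta).$$

Removing the constant term from the left side gives $g_{i+1}$. By Parseval's identity, this cannot increase the norm. Therefore $\mathbb E[\|g_{i+1}\|^2\mid\mathcal F_i]\le\eta\|g_i\|^2$ on $\{\tau>i\}$.

It follows that $\eta^{-(i\wedge\tau)}\|g_{i\wedge\tau}\|^2$ is a supermartingale. Since $\|g_0\|\le B$,

$$\mathbb E\big[\eta^{-\tau}\|g_\tau\|^2\big]\le B^2,\qquad\mathbb E\big[\mathbb 1\{\tau>i\}\|g_i\|^2\big]\le\eta^iB^2.\tag{10}$$

**Early stopping.** Each of $a_{L+1},\dots,a_{L+m}$ falls in the low group with conditional probability at least $\gamma-k/N\ge\gamma/2$. The same holds for the high group. By binomial domination and Chernoff's inequality, $U_m$ contains at least $\gamma m/4$ actions from each group, except with probability at most $2e^{-\gamma m/16}$. In that case, for all $m\le j\le2m$,

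$$\sigma^2(U_j)=\frac{N^2}{j^2}\sum_{\{a,b\}\subseteq U_j}\big(p(a)-p(b)\big)^2\ge\frac{(\gamma m/4)^2\gamma^2}{(2m)^2}=\sigma_0^2,$$

so $\tau=m$. Hence $\mathbb E\eta^\tau\le\eta^m+2e^{-\gamma m/16}$.

**Bias.** Since $g_\tau(0)=0$ and $v\le\rho/2$, applying Cauchy–Schwarz to the Taylor series gives $|g_\tau(v)|\le\|g_\tau\|$. Equations 9 and 10, with Cauchy–Schwarz once more, give

$$|\mathbb E f_\tau(0)-f_0(v)|\le\mathbb E\|g_\tau\|\le B\big(\eta^m+2e^{-\gamma m/16}\big)^{1/2}.$$

Combining this with Equations 3 and 8 proves the bias bound, because $m\ge k/4$ and $w(a_j)/C\le1$.

**Second moment.** The value of an analytic function at zero is its average over the circle. Thus $|f_{i+1}(0)-f_i(0)|\le\frac\kappa3\|g_i\|$. By Minkowski's inequality and Equation 10,

$$\big(\mathbb E|f_\tau(0)|^2\big)^{1/2}\le B+\frac{\kappa B}3\sum_{i\ge0}\eta^{i/2}\le B\Big(1+\frac6\kappa\Big).\qquad\square$$

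### D.3 Proof of Proposition 3

Let $M$ be the least even integer with $M\ge2N/3$. For small $c$, we have $M\le N$ and $k+1\le M/8$. Use a single context, with $M$ *light* actions of score $1/(3M)$ and $M$ *heavy* actions of score $2/(3M)$. Spread holds whenever at least half of each kind is admitted.

Split the light actions into halves $F$ and $F'$. Let $w=C$ on $F$ and $w=1$ elsewhere, and let $r=\mathbb 1\{a_1\in F\}$. For an integer $0\le d\le M/2$, the guardrail admits all heavy actions, a uniformly random $d$-subset of $F$, and an independent uniformly random $(M/2-d)$-subset of $F'$.

Here $Z=5/6$ for every $d$. The probability of a given slate therefore depends on $d$ only through the probability that its actions are admitted. If it has $i$ actions from $F$ and $i'$ from $F'$, this is proportional to the product of falling factorials $(d)_i(M/2-d)_{i'}$. It is a polynomial in $d$ of degree at most $k$.

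The target's value, in contrast, is

$$\frac{Cd}{(C-1)d+5M/2}=\frac C{C-1}\Big(1-\frac\mu{d+\mu}\Big),\qquad\mu\triangleq\frac{5M}{2(C-1)}.$$

Let $q=\lfloor M/(2k+2)\rfloor$, so $(k+1)q\in[M/4,M/2]$. For each record, draw $d=iq$ with probability $2^{-k}\binom{k+1}i$. The first environment uses the even $i\in\{0,\dots,k+1\}$, and the second uses the odd ones.

A finite difference of order $k+1$ annihilates polynomials of degree at most $k$, so the two logs have the same distribution. The two values differ by

$$\frac C{C-1}\cdot\frac{2^{-k}(k+1)!\,q^{k+1}}{\prod_{i=1}^{k+1}(\mu+iq)}\ge2^{-k}\left(\frac{M/4}{e(\mu+M/2)}\right)^{k+1}=2\left(\frac{C-1}{4e(C+4)}\right)^{k+1}.$$

Every estimator has RMSE at least half this gap in one of the two environments.

For the second claim, remove the guardrail. Let the reward be an independent Bernoulli variable with mean $\frac12+\frac1{4\sqrt n}$ or $\frac12$. The divergence per record is at most $1/(4n)$. By Bretagnolle–Huber, any estimator errs by at least $1/(8\sqrt n)$ with constant probability in one of the two cases. □

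### D.4 Proof of Proposition 4

The analysis of stage one in Appendix D.2 uses only the present assumptions. It remains to bound $|f_0(v)-f_0(0)|$. By Equation 7, both $X_{j,t}(v)$ and $X_{j,t}(0)$ lie in $[0,\beta]$, and they differ by at most $\beta t/(\gamma N)$. A product of length $d$ therefore changes by at most $\beta^dd(\ell+d)/(\gamma N)$. Summing,

$$|f_0(v)-f_0(0)|\le\frac B{\gamma N}\sup_{d\ge0}\,d(\ell+d)(\beta/\beta_1)^d\le\frac{A^\ell}N.$$

Together with Equation 8 and $|\hat W_0|\le B$, this proves the upper bound.

For the lower bound, take $K$ equally scored actions, where $K$ is the least even integer with $K\ge N$. Let $F$ contain half of them, and define $w$ and $r$ as in Appendix D.3. Compare no guardrail with one that admits a uniformly random half of the actions. The slate is uniform in both cases.

The target's value is $\mathbb E\,\chi(\xi)$, where $\xi=|G\cap F|/|G|$ and $\chi(\xi)=C\xi/(1+(C-1)\xi)$. Without the guardrail, $\xi=1/2$. With it, $\xi$ has mean $1/2$ and variance $1/(4(K-1))$. Since $\chi''\le-2(C-1)/C^2$ on $[0,1]$, the values differ by at least $(C-1)/(4C^2K)$. □

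### D.5 Proof of Proposition 5

Condition on earlier records, $u$, $T_j$ and $a_{j+1:k}$. Let $\xi=(1-Z)/2$, and define the tilted distribution $\tilde\lambda\propto\lambda_1e^{-\xi h_j}$ on $T_j$. For $p(a)\le p(b)$, integrating Proposition 1(b) over $\zeta\in[1,1/Z]$ gives

$$\log\frac{\lambda_{1/Z}(a)}{\lambda_{1/Z}(b)}-\log\frac{\lambda_1(a)}{\lambda_1(b)}\ge\frac j2\Big(\frac1Z-1\Big)\big(p(b)-p(a)\big)\ge\xi\big(h_j(b)-h_j(a)\big).$$

So $\lambda_{1/Z}/\tilde\lambda$ is nonincreasing in the score. Any nondecreasing function of the score therefore has no larger a mean under $\lambda_{1/Z}$ than under $\tilde\lambda$.

Let $\Lambda(s)=\log\mathbb E_{\lambda_1}e^{sY_j}$. Since $Y_j$ ranges over an interval of length at most one, $|\Lambda'''|\le\Lambda''$. This gives

$$e^{-|s|}V_j\le\Lambda''(s)\le e^{|s|}V_j.$$

In particular, $\Lambda''\le2V_j$ on $[-\frac12,\frac12]$, and $\Lambda'(\xi)\ge(1-e^{-\xi})V_j\ge\frac{1-Z}3V_j$.

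Both $-Y_j$ and $e^{-\theta Y_j}$ are nondecreasing in the score of $a_j$. Under the true conditional distribution $\lambda_{1/Z}$, we thus have

$$\mathbb E Y_j\ge\Lambda'(\xi)\ge\frac{1-Z}3V_j,$$

$$\mathbb E e^{-\theta Y_j}\le e^{\Lambda(\xi-\theta)-\Lambda(\xi)}\le\exp\Big(-\frac{\theta(1-Z)}3V_j+\theta^2V_j\Big).$$

When $Z=1$, we also have $\mathbb E Y_j=0$ and $\mathbb E e^{\theta Y_j}\le e^{\theta^2V_j}$.

Summing over $j$ proves the bounds on the mean. If two admissible scores differ, those actions form $T_2$ with positive probability. The smaller score is below $1/2$, so $V_2>0$ on this event.

Now reveal each record in the order $u,T_k,a_k,a_{k-1},\dots,a_2,r$. When nothing is filtered, the bounds above make $\exp\sum_{i\le n}(\theta Y^{(i)}-\theta^2V^{(i)})$ a supermartingale. Ville's inequality gives the FPR bound. In every environment,

$$\exp\sum_{i\le n}\Big(-\theta Y^{(i)}+\frac\theta3(1-Z^{(i)})V^{(i)}-\theta^2V^{(i)}\Big)$$

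is a supermartingale, so it stays below $1/\delta$ with probability at least $1-\delta$. Combining this with the condition that no filtering has been reported gives Equation 4. □

### D.6 Proof of Theorem 2

**Upper bound.** Assume $k/N\le\min\{\gamma/2,c_0\}$. Then $h_j=jp$ and $V\le\bar V\triangleq k^3/N^2$. Proposition 1(c) gives $\lambda_1\ge1/(2j)$, so $V_j$ is at least half the variance of $jp$ under the uniform distribution on $T_j$:

$$V_j\ge\frac12\sum_{i<i'\le j}(p_i-p_{i'})^2.$$

Given $a_{1:i'-1}$, one of the low and high groups lies entirely at distance at least $\gamma/(2N)$ from $p_i$. Its remaining mass is at least $\gamma/2$. Hence $\mathbb E[(p_i-p_{i'})^2\mid u]\ge\gamma^3/(8N^2)$, and

$$\mathbb E[V\mid u]\ge\frac{\gamma^3}{16N^2}\binom{k+1}3\ge c_2\bar V,\qquad c_2\triangleq\frac{\gamma^3}{128}.$$

Under the alternative, Chernoff's inequality gives $\sum_i(1-Z^{(i)})V^{(i)}\ge c_2\epsilon n\bar V/2$, except with probability $e^{-c_2\epsilon n/8}$. Run Diagnostic 1 with $\theta=c_2\epsilon/24$ at level $\delta/2$. The preceding lower bound contradicts Equation 4 once

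$$n\bar V>576\,(c_2\epsilon)^{-2}\log(2/\delta).$$

If also $n\ge8(c_2\epsilon)^{-1}\log(2/\delta)$, the FNR is at most $\delta$.

**Lower bound.** Use the light and heavy scores of Appendix D.3, with constant rewards. Let $P_d$ be the slate distribution when $d\le M/2$ uniformly random actions of each kind are blocked, so $1-Z=d/M$. Given the sequence of kinds, the action labels are uniform for every $d$. Only that sequence is therefore informative.

After $i$ heavy and $i'$ light actions, the odds of a heavy action are $2(M-d-i)/(M-d-i')$. At the first position these odds do not depend on $d$, which proves the claim for $k=1$.

In general, differentiating in $d$ shows that the log odds differ from those under $P_0$ by at most $\Delta=16kd/M^2$. Shifting the log odds of a Bernoulli variable by at most $\Delta$ gives a likelihood ratio with second moment at most $e^{\Delta^2/4}$, since its cumulant generating function has second derivative at most $1/4$. Multiplying over positions,

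$$1+\chi^2(P_d\|P_0)\le\exp(64k^3d^2/M^4).$$

If $\epsilon\ge1/M$, take the alternative $Q=P_d$ with $d=\lceil\epsilon M\rceil\le2\epsilon M$. Otherwise, take $Q=(1-\epsilon M)P_0+\epsilon MP_1$, for which

$$\chi^2(Q\|P_0)=\epsilon^2M^2\chi^2(P_1\|P_0)\le128k^3\epsilon^2/M^2.$$

In both cases $\mathbb E[1-Z]\ge\epsilon$, and

$$\mathrm{KL}(Q\|P_0)\le\log\big(1+\chi^2(Q\|P_0)\big)\le256k^3\epsilon^2/M^2.$$

Bretagnolle–Huber requires $n\,\mathrm{KL}(Q\|P_0)\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta$, which gives the first term of the rate.

For the second term, take $Q=(1-2\epsilon)P_0+2\epsilon P_{M/2}$. Then $\mathbb E[1-Z]=\epsilon$ and $\mathrm{KL}(P_0\|Q)\le-\log(1-2\epsilon)\le4\epsilon$. The same inequality completes the proof. □
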